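\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\capa}{\mathrm{Cap}}

\begin{document}

\title{Capacity Offload under Positive Definite Path Loss: Load Thresholds for Uniqueness and Learning, and an Electrostatic Law for the Shared Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless service providers (WSPs) that offload traffic from private bands to one shared band play the capacity offload game of Zhang, Zhang and Ling. We study this game under strong, non-reciprocal interference. There are $K$ links of length at most $d$, placed arbitrarily in a bounded planar region, and the path loss is smooth and positive definite, without fading. The private bands are equal and no wider than the shared band. The load $\Lambda\geq1$ is the ratio of their total width to the shared bandwidth. Suppose that the power budgets are independent and have bounded densities. We prove that, with high probability, the Nash equilibrium is unique up to a load of order $d^{-4}$, and that best responses in random order then reach it to accuracy $\epsilon$ in $O(\log(K/\epsilon))$ updates per WSP. Round-robin best responses converge up to a load of order $d^{-4/3}$, provided $K\geq\Lambda^{3/2}$, whereas simultaneous ones can cycle at constant load. Both exponents are optimal in the worst case over placements. No uniqueness criterion based only on gains and bandwidths can give the first result, since for worst-case budgets uniqueness is lost at a load of order $d^{-2}$. Finally, when links with near-maximal budgets fill a region, $\Lambda\to\infty$ and $d\to0$, the rate carried by the shared band is asymptotically proportional to the potential-theoretic capacity of the region, and the net benefit to the WSPs is a vanishing fraction of this rate.
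\end{abstract}

\section{\textsc{Introduction}}

Unlicensed spectrum lets a wireless service provider (WSP) move part of its traffic out of its licensed band. The same spectrum is open to its competitors, and nobody coordinates their transmissions. Two questions follow. Do the WSPs settle at a predictable operating point? And how much is the shared band worth to them once they do?

Zhang, Zhang and Ling \cite{zzl} posed these questions through the capacity offload game (COG), in which each of $K$ WSPs splits its power between a private band and the shared band; see also \cite{mj} for two players. They classified the Nash equilibria (NEs) and the best-response dynamics for $K=2$. For $K>2$ they proved uniqueness and convergence when interference is so weak that no WSP ever leaves the shared band, and they left the remaining case open. They also raised the possibility of a tragedy of the commons.

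The COG is a water-filling game, and also a network game with strategic substitutes. The general results that we know for such games are of three kinds. Contraction arguments give uniqueness and convergence under weak interference \cite{luopang,spb}. Monotonicity and P-matrix conditions give uniqueness more widely, but do not make plain best responses converge \cite{sfpp,po}. Reciprocal gains give a potential function, and hence convergence \cite{luopang,bkd,bks}; rates for random update orders in that case are studied in \cite{md}. Without reciprocity, best responses can cycle \cite{bks}, and the sharp guarantees obtained recently for continuous-time dynamics with arbitrary spillovers need these to be of order $1/K$ \cite{ghosh}. Water-filling beyond weak interference is listed as an open problem in \cite{hongluo}. Random geometry is used in \cite{bl}, for approximate equilibria of a channel selection game.

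In this paper the gains come from a path loss law. The links have length at most $d$ and are placed arbitrarily in a bounded planar region. The path loss is smooth and positive definite, as is the usual power law with a difference in antenna heights. The strength of the interaction is measured by the \emph{load} $\Lambda$, the ratio of private to shared spectrum. The weak-interference condition of \cite{zzl} requires $\Lambda=O(1)$.

Our findings on equilibria are as follows. The NE is unique for all power budgets up to a load of order $d^{-2}$, and in general no further. If the budgets are independent with bounded densities, it is unique with high probability up to a load of order $d^{-4}$, and again no further. The reason is that all but a fraction $O(\Lambda^{-1/2})$ of the WSPs retreat from the shared band. The saturation of the best responses, which is the obstacle in \cite{zzl}, is thus what restores uniqueness. When short links fill a region and the load is large, the interference approaches the equilibrium potential of that region. The shared band then carries a rate that we compute explicitly, but almost all of its value is dissipated.

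For independent budgets we also determine the order of the load that each best-response dynamic withstands in the worst case over placements. Simultaneous moves can cycle at constant load. Round-robin moves converge up to order $d^{-4/3}$ (for $K\geq\Lambda^{3/2}$), and can be unstable beyond it. Moves in random order converge geometrically up to order $d^{-4}$, where uniqueness itself fails.

Several tools are borrowed. We use the potential of \cite{luopang,bkd} for a nearby reciprocal network. The general theory of near-potential games gives only approximate equilibria \cite{cop}. Combining descent with an error bound is standard for coordinate descent \cite{luotseng,nesterov}, where cyclic order is known to be slower than random order in the worst case \cite{sunye}. Recovering convexity from sparsity is familiar in statistics \cite{anw}. Equilibrium measures \cite{fuglede} and the dissipation of a common resource \cite{gordon} are classical. The new steps are a count of the WSPs that contend for the shared band, and a Lyapunov function in which the error caused by entering WSPs cancels.

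Section \ref{sect:model} sets up the model. Section \ref{sect:NE} treats the uniqueness and the value of the NE. Section \ref{sect:dyn} treats the dynamics. Section \ref{sect:ex} shows that the exponents are optimal, and Section \ref{sect:concl} concludes.

\section{\textsc{Model and Game-theoretic Considerations}}
\label{sect:model}

\subsection{System model}

The shared band takes a fraction $\alpha$ of the spectrum and each private band a fraction $\beta$, with $\alpha+K\beta=1$. Put
\[
\rho=\beta/\alpha,\qquad \Lambda=K\rho=(1-\alpha)/\alpha .
\]
WSP $k$ has a transmitter at $T_k\in\mathbb{R}^2$, a receiver at $R_k\in\mathbb{R}^2$, and a power budget $P_k$. The gain from transmitter $j$ to receiver $k$ is $c_{j,k}=\ell(R_k-T_j)$, so that in general $c_{j,k}\neq c_{k,j}$. The following assumptions hold throughout.
\begin{itemize}
\item The path loss $\ell$ is positive, radial, non-constant, twice continuously differentiable and positive definite. Units are chosen so that $\ell(0)=1$ and $-\nabla^2\ell(0)=1$.
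\item All $T_k$ and $R_k$ lie in a fixed closed square $\mathcal{S}$, and $|T_k-R_k|\leq d\leq1/2$.
\item $0<P_k\leq1$ and $1\leq\Lambda\leq K$. Thus $1/K\leq\rho\leq1$.
\end{itemize}
The main example is $\ell(x)=(1+|x|^2/H^2)^{-\gamma/2}$, with height difference $H$ and any exponent $\gamma>0$. It is positive definite because it is a mixture of Gaussians. Here $d$ is measured in units of $H/\sqrt{2\gamma}$.

By Bochner's theorem, $\ell(x)=\mathbb{E}[\cos(\xi\cdot x)]$ for an isotropic random vector $\xi$ with $\mathbb{E}|\xi|^2=1$. Hence $\ell$, its gradient and its second partial derivatives are bounded by one. Also $1-\ell(x)\leq|x|^2/4$, with asymptotic equality as $x\to0$. In particular $c_{k,k}\geq7/8$. Moreover, there are unit vectors $\phi(x)$ in a real Hilbert space such that
\begin{equation}
\label{eq:phi}
\langle\phi(x),\phi(y)\rangle=\ell(x-y),\qquad \|\phi(x)-\phi(y)\|\leq|x-y| .
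\end{equation}
Let $M=1/\min_{x,y\in\mathcal{S}}\ell(x-y)$.

\begin{defn}[Diverse budgets]
The budgets are \emph{diverse} if they are independent random variables with densities bounded by a constant $F$. The placement and the numbering of the links are fixed before the budgets are drawn.
\end{defn}

Unless stated otherwise, $a_1,a_2,C,C_1,\ldots$ are positive constants that depend only on $\ell$, $\mathcal{S}$ and $F$. The value of $C$ may change from line to line.

\subsection{Game-theoretic model}

The strategy of WSP $k$ is the power $p_k\in[0,P_k]$ that it puts in the shared band; this is $(1-x_k)P_k$ in the notation of \cite{zzl}. We call it \emph{active} if $p_k>0$. With noise density $n_0>0$, its utility is
\begin{equation}
\label{eq:u}
u_k(\p)=\alpha\log_2\Big(1+\frac{c_{k,k}p_k}{n_0\alpha+\sum_{j\neq k}c_{j,k}p_j}\Big)+\beta\log_2\Big(1+\frac{c_{k,k}(P_k-p_k)}{n_0\beta}\Big).
\end{equation}
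An NE exists, and every NE is pure \cite[Theorems 1 and 2]{zzl}. Define the \emph{field} and the \emph{slack} by
\[
U_{\p}(x)=\rho\sum_{j}p_j\,\ell(x-T_j),\qquad w_k(\p)=c_{k,k}(p_k-P_k)+U_{\p}(R_k).
\]
Differentiating (\ref{eq:u}) shows that $\partial u_k/\partial p_k$ has the sign of $-w_k$. The slack is affine in $p_k$, with slope $m_k=(1+\rho)c_{k,k}\in[7/8,2]$, and is positive at $p_k=P_k$. So the best response of WSP $k$ is $p_k+r_k$, where
\begin{equation}
\label{eq:r}
r_k=r_k(\p)=\max\{-w_k/m_k,\,-p_k\}.
\end{equation}
A profile is an NE if and only if $w_k\geq0$ and $p_kw_k=0$ for all $k$. Equivalently,
\begin{equation}
\label{eq:NE}
p_k=\big[P_k-U_{\p}(R_k)/c_{k,k}\big]_+\quad\mbox{for all }k,
\end{equation}
where $[x]_+=\max\{x,0\}$.

\begin{lem}
\label{lem:mass}
The set $\mathcal{M}=\{\p:\rho\|\p\|_1\leq M\}$ contains every NE and is invariant under the best response of any single WSP. If the WSPs move one at a time, the profile lies in $\mathcal{M}$ once each of them has moved.
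\end{lem}
\begin{IEEEproof}
If $w_k(\p)=0$ for some $k$, then $\rho\|\p\|_1/M\leq U_{\p}(R_k)\leq1$, so $\p\in\mathcal{M}$. This covers every nonzero NE, and every profile produced by a move to a positive power. Any other move sets a coordinate to zero.
\end{IEEEproof}

\section{\textsc{Analysis of Nash Equilibria}}
\label{sect:NE}

In this section we first give a criterion for uniqueness that involves only the WSPs close to being active. We then count these WSPs. Finally we compute what the shared band is worth at equilibrium.

\subsection{A Criterion for Uniqueness}

Fix an NE $\p^*$ and write $w_k^*=w_k(\p^*)$.

\begin{defn}[Effective load]
For $\tau>0$, the \emph{contenders} are the WSPs in $\mathcal{N}_\tau=\{k:w_k^*\leq\tau\}$. The \emph{effective load} is
\[
\lambda=\lambda(\p^*)=\inf_{\tau>0}\big\{\rho|\mathcal{N}_\tau|+M/\tau\big\}.
\]
\end{defn}

Letting $\tau\to\infty$ gives $\lambda\leq\Lambda$. Our criterion is
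\begin{equation}
\label{eq:star}
d\sqrt{\lambda(\p^*)}\leq1/200 .
\end{equation}
For a profile $\p$, put $\e=\p-\p^*$, $\Phi=\sum_ke_k\phi(T_k)$, and
\[
V(\p)=\sum_kw_k^*p_k+\frac12\sum_kc_{k,k}e_k^2+\frac{\rho}{2}\|\Phi\|^2 .
\]
With $\|\cdot\|$ the Euclidean or Hilbert norm, we have
\begin{equation}
\label{eq:V}
\|\e\|^2\leq\tfrac{16}{7}V,\qquad \rho\|\Phi\|^2\leq2V,\qquad V\leq4M^2K\ \mbox{ on }\mathcal{M}.
\end{equation}
The last bound uses $w_k^*\leq M$, $|e_k|\leq1$ and $\|\Phi\|\leq\|\e\|_1\leq2M/\rho$. Finally, let $\Delta_k=-r_kw_k$ and $D=\sum_k\Delta_k$.

\begin{lem}
\label{lem:step}
At every profile, $\Delta_k\geq m_kr_k^2$, and the best response of WSP $k$ changes $V$ by at most
\begin{equation}
\label{eq:step}
-\tfrac37\Delta_k+\rho d\,\|\Phi\|\,|r_k| .
\end{equation}
Moreover,
\begin{equation}
\label{eq:conv}
V\leq\sum_ke_kw_k+\rho d\,\|\Phi\|\,\|\e\|_1 .
\end{equation}
\end{lem}
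\begin{IEEEproof}
By (\ref{eq:r}), either $w_k=-m_kr_k$, or $r_k=-p_k$ and $w_k\geq m_kp_k$. In both cases $\Delta_k\geq m_kr_k^2$. Next,
\[
w_k=w_k^*+c_{k,k}e_k+\rho\langle\Phi,\phi(R_k)\rangle ,
\]
and $\partial V/\partial p_k$ is the same expression with $T_k$ in place of $R_k$. By (\ref{eq:phi}), the two differ by at most $\rho d\|\Phi\|$. Since $\partial^2V/\partial p_k^2=c_{k,k}+\rho\leq\frac87m_k$, expanding the quadratic $V$ gives (\ref{eq:step}). Since $w_k^*p_k^*=0$, we have $\sum_ke_k\,\partial V/\partial p_k\geq V$, which gives (\ref{eq:conv}).
\end{IEEEproof}

Non-reciprocity thus enters only through $1$-norms. The next lemma bounds these in terms of $\lambda$. Write $r_k^-=[-r_k]_+$.

\begin{lem}
\label{lem:err}
If (\ref{eq:star}) holds, then every $\p\in\mathcal{M}$ satisfies
\[
\sqrt\rho\,\|\e\|_1\leq2\sqrt{\lambda V},\qquad V\leq16D,\qquad \sqrt{2\rho}\,\|\rr^-\|_1\leq6\sqrt{\lambda D}.
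\]
In particular, $\p^*$ is the only NE.
\end{lem}
\begin{IEEEproof}
Fix $\tau>0$. For $k\notin\mathcal{N}_\tau$ we have $p_k^*=0$, and
\[
\sum_{k\notin\mathcal{N}_\tau}p_k\leq\min\Big\{\frac M\rho,\frac V\tau\Big\}\leq\sqrt{\frac{MV}{\rho\tau}} .
\]
Let $\mathbf{v}$ be any vector with $|v_k|\leq p_k$ whenever $p_k^*=0$. Two uses of the Cauchy--Schwarz inequality give
\[
\sqrt\rho\,\|\mathbf{v}\|_1\leq\sqrt{\rho|\mathcal{N}_\tau|}\,\|\mathbf{v}\|+\sqrt{MV/\tau}\leq\sqrt{(\rho|\mathcal{N}_\tau|+M/\tau)(\|\mathbf{v}\|^2+V)} .
\]
Taking the infimum over $\tau$,
\begin{equation}
\label{eq:l1}
\rho\|\mathbf{v}\|_1^2\leq\lambda(\|\mathbf{v}\|^2+V).
\end{equation}
The choice $\mathbf{v}=\e$ proves the first claim.

We have $e_kw_k\leq\Delta_k+2|r_k||e_k|$. This is clear if $w_k=-m_kr_k$. Otherwise $w_k\geq0$, and $e_kw_k\leq p_kw_k=\Delta_k$. Now (\ref{eq:conv}), (\ref{eq:V}) and $\|\rr\|^2\leq\frac87D$ give
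\[
V\leq D+3.3\sqrt{DV}+2\sqrt2\,d\sqrt\lambda\,V .
\]
If $V>16D$, the right side is below $0.91V$, which is impossible. This proves the second claim. The third follows from (\ref{eq:l1}) with $\mathbf{v}=\rr^-$, because $2(\frac87+16)\leq36$.

Every NE lies in $\mathcal{M}$ and has $D=0$. It therefore has $V=0$ and equals $\p^*$.
\end{IEEEproof}

\subsection{Counting the Contenders}

At most $M/(\rho\tau)$ WSPs have $p_k^*>\tau$. For any other contender, $w_k^*$ and $c_{k,k}p_k^*$ both lie in $[0,\tau]$, and their difference is $U_{\p^*}(R_k)-c_{k,k}P_k$. Hence, for every $\tau>0$,
\begin{equation}
\label{eq:count}
\lambda\leq\rho|\mathcal{N}_\tau|+\frac M\tau\leq\rho\,\#\{k:|c_{k,k}P_k-U_{\p^*}(R_k)|\leq\tau\}+\frac{2M}{\tau}.
\end{equation}
The field depends on the budgets, so we need a bound that holds for all fields at once. For $\p\in\mathcal{M}$, the field and its partial derivatives up to order two are bounded by $M$. We can therefore use the following result.

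\begin{lem}[Kolmogorov and Tikhomirov; see {\cite[Theorem 2.7.1]{vw}}]
\label{lem:net}
For $0<\tau\leq1$, the functions on $\mathcal{S}$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $M$ have a $\tau$-net, in the supremum norm, with at most $e^{C/\tau}$ elements.
\end{lem}

\begin{lem}
\label{lem:union}
Let the budgets be diverse and let $\tau=\Lambda^{-1/2}$. Let $\mathcal{V}\subset\mathbb{R}^K$ be a deterministic set with $\ln|\mathcal{V}|\leq C_1K\tau$. Then, with probability at least $1-e^{-\sqrt K}$, every $\mathbf{v}\in\mathcal{V}$ satisfies
\[
\rho\,\#\{k:|c_{k,k}P_k-v_k|\leq3\tau\}\leq(13F+C_1+1)\sqrt\Lambda .
\]
\end{lem}
\begin{IEEEproof}
For fixed $\mathbf{v}$, the count $N$ is a sum of independent indicators, each with mean at most $7F\tau$. So $\mathbb{E}e^N\leq e^{13FK\tau}$. By Markov's inequality and a union bound, $N\leq(13F+C_1+1)K\tau$ for all $\mathbf{v}$, except with probability $e^{-K\tau}$. Finally, $K\tau\geq\sqrt K$ and $\rho K\tau=\sqrt\Lambda$.
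\end{IEEEproof}

\begin{thm}[Uniqueness]
\label{thm:unique}
In each of the following cases, (\ref{eq:star}) holds and the COG has a unique NE.
\begin{enumerate}
\item The budgets are arbitrary and $\Lambda d^2\leq200^{-2}$.
\item The budgets are diverse and $\Lambda d^4\leq a_1$, for a suitable constant $a_1\leq1$. Here the conclusion holds with probability at least $1-e^{-\sqrt K}$, and on the same event at most $CK/\sqrt\Lambda$ WSPs are active.
\item The path loss is real-analytic and vanishes at infinity, and the COG belongs to a sequence in which all $P_k=1$, $d\to0$, $\Lambda d^2$ is bounded, and the empirical distribution of the transmitters converges weakly to a law with a density. Here the conclusion holds for all but finitely many members of the sequence.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lemma \ref{lem:err} it suffices to verify (\ref{eq:star}). Case 1) follows from $\lambda\leq\Lambda$.

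In case 2), take $\tau=\Lambda^{-1/2}$, so that $1/\tau\leq K\tau$. Let $\mathcal{V}$ consist of the functions of the net in Lemma \ref{lem:net}, evaluated at $R_1,\ldots,R_K$. On the event of Lemma \ref{lem:union}, the right side of (\ref{eq:count}) is at most $C\sqrt\Lambda$ for every NE. This gives (\ref{eq:star}) when $a_1$ is small. It also bounds the number of active WSPs, since they are all contenders.

In case 3), let $\Lambda d^2\leq A$, let $\sigma$ be the limiting law, and choose an NE in each game. We show that $d^2\lambda\to0$. Every subsequence has a further subsequence along which the measures $\rho\sum_kp_k^*\delta_{T_k}$ converge weakly to some $\mu$. The fields are $M$-Lipschitz, so they converge uniformly on $\mathcal{S}$ to $U_\infty=\ell*\mu$. For fixed $\tau$, (\ref{eq:count}) gives
\[
\limsup d^2\lambda\leq A\,\sigma\{x:|U_\infty(x)-1|\leq2\tau\}.
\]
The function $U_\infty$ is real-analytic on $\mathbb{R}^2$ and vanishes at infinity. Hence $\{U_\infty=1\}$ has zero area, and the right side tends to zero with $\tau$.
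\end{IEEEproof}

We add two comments. First, suppose the transmitters are independent and uniform on $\mathcal{S}$, and each receiver is served by its nearest transmitter. Then $d=O(\sqrt{\ln K/K})$ with high probability, so $\Lambda d^4\to0$. For large $K$ and diverse budgets, case 2) thus covers every division of the spectrum with $\beta\leq\alpha\leq1/2$. Second, case 3) shows that randomness is not essential. With equal budgets, the links may be any fixed multiple of the typical spacing $K^{-1/2}$ in length.

\subsection{The Value of the Shared Band}

Let $\Omega\subset\mathcal{S}$ be a compact set containing all the transmitters. For a signed measure $\mu$, let $\mathcal{E}(\mu)=\iint\ell(x-y)\,\mathrm{d}\mu(x)\,\mathrm{d}\mu(y)\geq0$. The \emph{capacity} of $\Omega$ is
\[
\capa(\Omega)=1/\min\{\mathcal{E}(\sigma):\sigma\mbox{ a probability measure on }\Omega\}\in[1,M].
\]
Multiplying a minimizer by $\capa(\Omega)$ gives an \emph{equilibrium measure} $\mu_\Omega$, with potential $U_\Omega=\ell*\mu_\Omega$ \cite{fuglede}. Perturbing the minimizer toward a point mass shows that
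\begin{equation}
\label{eq:frost}
U_\Omega\geq1\ \mbox{ on }\Omega,\qquad\mbox{while}\quad \mathcal{E}(\mu_\Omega)=\mu_\Omega(\Omega)=\capa(\Omega).
\end{equation}

Put $s=\Lambda^{-1/4}$. We say that the links \emph{fill} $\Omega$, with constant $\theta>0$, if for every $x\in\Omega$ at least $\theta Ks^3$ of them have $|T_k-x|\leq s$ and $P_k\geq1-s$. Suppose, for example, that the transmitters are independent and uniform on a convex body, and that the budgets are all one, or are independent and uniform on $(0,1]$. Since $Ks^3\geq K^{1/4}$, a Chernoff bound on an $s/2$-net shows that the links fill the body, for some fixed $\theta$, with probability tending to one as $K\to\infty$.

Let $\mathcal{R}$ be the total rate in the shared band, that is, the sum over $k$ of the first term of (\ref{eq:u}). Let $\Gamma=\sum_k[u_k(\p)-u_k(\mathbf{0})]$ be the net benefit of having the band.

\begin{thm}[Electrostatic law]
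\label{thm:value}
Let the links fill $\Omega$ with constant $\theta$, and put $\varepsilon=\Lambda^{-1/4}+d$. There is $C=C(M,\theta)$ such that, if $\varepsilon\leq1/C$, every NE $\p$ satisfies
\[
\sup_x|U_{\p}(x)-U_\Omega(x)|\leq C\sqrt\varepsilon,\qquad
\Big|\frac{(1+n_0\beta)\,\mathcal{R}\ln2}{\alpha\,\capa(\Omega)}-1\Big|\leq C\varepsilon,\qquad
0\leq\Gamma\leq C\varepsilon\,\mathcal{R}.
\]
\end{thm}
\begin{IEEEproof}
Write $U=U_{\p}$ and $\mu=\rho\sum_kp_k\delta_{T_k}$. Fix $x\in\Omega$. Among the $\theta Ks^3$ links attached to $x$, some link has $p_k\leq M/(\rho\theta Ks^3)=Ms/\theta$. For this link, $w_k\geq0$ gives $U(R_k)\geq c_{k,k}(P_k-p_k)\geq1-C\varepsilon$. Since $U$ is $M$-Lipschitz,
\begin{equation}
\label{eq:lower}
U\geq1-C\varepsilon\quad\mbox{on }\Omega .
\end{equation}
An active WSP has $U(R_k)=c_{k,k}(P_k-p_k)\leq1-p_k$. With (\ref{eq:lower}), every active WSP therefore has
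\begin{equation}
\label{eq:active}
U(T_k)\leq1+Md,\qquad |U(R_k)-1|\leq C\varepsilon,\qquad p_k\leq C\varepsilon .
\end{equation}
By (\ref{eq:frost})--(\ref{eq:active}),
\[
\mathcal{E}(\mu-\mu_\Omega)=\int(U-U_\Omega)\,\mathrm{d}\mu+\capa(\Omega)-\int U\,\mathrm{d}\mu_\Omega\leq C\varepsilon .
\]
By (\ref{eq:phi}), $|U(x)-U_\Omega(x)|^2\leq\mathcal{E}(\mu-\mu_\Omega)$, which proves the first claim.

Next, $\mu(\Omega)^2/\capa(\Omega)\leq\mathcal{E}(\mu)\leq(1+Md)\mu(\Omega)$. Also, $\mathcal{E}(\mu-\mu_\Omega)\geq0$ and (\ref{eq:lower}) give $\mathcal{E}(\mu)\geq(1-C\varepsilon)\capa(\Omega)$. Together these show that $\mu(\Omega)=(1+O(\varepsilon))\capa(\Omega)$.

For active $k$, put
\[
y_k=\frac{c_{k,k}p_k}{n_0\beta+U(R_k)}=(1+O(\varepsilon))\frac{p_k}{1+n_0\beta}=O(\varepsilon).
\]
The rate of WSP $k$ in the shared band is $-\alpha\log_2(1-\rho y_k)$. Summing over $k$ gives the second claim. Its rate in the private band has fallen by $\beta\log_2(1+y_k)$. As $\alpha\rho=\beta$, the first-order terms cancel, and its net benefit lies between $0$ and $2\beta y_k^2/\ln2$. This is at most $2y_k$ times its rate in the shared band, which gives the third claim.
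\end{IEEEproof}

With $\mathrm{SNR}=1/(n_0\beta)$, the offloaded rate is thus
\[
\mathcal{R}=(1+O(\varepsilon))\,\frac{\alpha}{\ln2}\cdot\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\cdot\capa(\Omega).
\]
The WSPs pay for nearly all of it with power taken from their private bands, and $\Gamma=O(\varepsilon\alpha)$. Dividing the same band equally among them as private spectrum would give a net benefit of order $\alpha$, as long as a fixed fraction of their signal-to-noise ratios stays bounded away from zero. The tragedy of the commons is therefore asymptotically complete.

\section{\textsc{Best-response Dynamics for Distributed Learning}}
\label{sect:dyn}

\subsection{Best-response dynamics}

To compute (\ref{eq:r}), a WSP needs only its own parameters and the interference at its receiver. We consider three schedules, of which the first two are those of \cite{zzl}.
\begin{itemize}
\item {\bf Simultaneous-move dynamic (SMBRD):} all WSPs play their best responses at once.
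\item {\bf Alternating-move dynamic (AMBRD):} in each cycle, WSPs $1,\ldots,K$ play their best responses in turn.
\item {\bf Random-move dynamic (RMBRD):} at each step, one WSP is chosen uniformly and independently, and plays its best response. This is the order produced by independent Poisson clocks of equal rate.
\end{itemize}

SMBRD can fail at constant load. Suppose that $\rho\sum_{j\neq k}P_j\geq2M$ for every $k$. For uniform budgets and $\Lambda\geq5M$, this holds with probability tending to one as $K\to\infty$. By (\ref{eq:r}), the best responses to $\mathbf{0}$ are $P_k/(1+\rho)$, and the best responses to these are all zero. So SMBRD cycles.

\subsection{Convergence Analysis for Random Moves}

\begin{thm}[Convergence of RMBRD]
\label{thm:random}
Suppose that (\ref{eq:star}) holds, as in any case of Theorem \ref{thm:unique}. Then RMBRD converges almost surely to the unique NE from every initial profile, and after $t$ steps
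\[
\mathbb{E}\|\p(t)-\p^*\|\leq6MK^{3/2}e^{-t/(400K)} .
\]
\end{thm}
\begin{IEEEproof}
Lemma \ref{lem:err} controls the WSPs that wish to lower their power, but not those that wish to raise it. We remove the latter from the estimate by using
\[
W(\p)=\sqrt{V(\p)}-\eta\sum_ke_k,\qquad \eta=d\sqrt{\rho/2}.
\]
By Lemma \ref{lem:err}, $|W-\sqrt V|\leq d\sqrt{2\lambda V}\leq0.01\sqrt V$ on $\mathcal{M}$.

Let $\p\in\mathcal{M}$ with $V>0$. By (\ref{eq:V}), $\rho d\|\Phi\|\leq2\eta\sqrt V$. By (\ref{eq:step}) and the concavity of the square root, a move by WSP $k$ changes $W$ by at most
\[
-\frac{3\Delta_k}{14\sqrt V}+\eta|r_k|-\eta r_k=-\frac{3\Delta_k}{14\sqrt V}+2\eta r_k^- .
\]
By Lemma \ref{lem:err}, the sum of these bounds over $k$ is at most
\[
-\frac3{56}\sqrt D+6d\sqrt{\lambda D}\leq-0.023\sqrt D\leq-\frac{W}{200}.
\]
So on $\mathcal{M}$ each step multiplies $W$ by at most $1-1/(200K)$ in conditional expectation. With (\ref{eq:V}), a start in $\mathcal{M}$ gives
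\[
\mathbb{E}\|\e(t)\|\leq4M\sqrt K\,e^{-t/(200K)} .
\]
From an arbitrary start, Lemma \ref{lem:mass} shows that $\p(\lfloor t/2\rfloor)\in\mathcal{M}$, except with probability at most $2Ke^{-t/(2K)}$. In the exceptional case $\|\e(t)\|\leq\sqrt K$. This gives the stated bound. The bound is summable in $t$, so convergence is almost sure.
\end{IEEEproof}

Each WSP thus needs $O(\log(K/\epsilon))$ updates to reach accuracy $\epsilon$, at every load for which (\ref{eq:star}) holds.

\subsection{Convergence Analysis for Alternating Moves}

For AMBRD we need few WSPs to be active along the whole trajectory, and not only at the NE.

\begin{lem}
\label{lem:cycle}
Let the budgets be diverse and let $K\geq\Lambda^{3/2}$. With probability at least $1-e^{-\sqrt K}$, every cycle of AMBRD that starts in $\mathcal{M}$ ends with at most $C\sqrt\Lambda/\rho$ active WSPs.
\end{lem}
\begin{IEEEproof}
Let $\tau=\Lambda^{-1/2}$. Consider a cycle from $\p\in\mathcal{M}$ to $\p'$, and let $U^{(k)}$ be the field just after WSP $k$ has moved. We have $\rho\|\p'-\p\|_1\leq2M$. Group the indices $k$ by the integer part of $\tau^{-1}\rho\sum_{j\leq k}|p_j'-p_j|$. This gives at most $3M/\tau$ intervals, and within an interval the fields differ by at most $\tau$. So each interval can be assigned one function from the net of Lemma \ref{lem:net} that is within $2\tau$ of all its fields.

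Hence $(U^{(k)}(R_k))_k$ is within $2\tau$, in each coordinate, of a vector from a deterministic set $\mathcal{V}$. This set is indexed by the choices of intervals and of net functions, so
\[
\ln|\mathcal{V}|\leq\frac{3M}{\tau}\Big(\ln K+\frac C\tau\Big)\leq C_1K\tau .
\]
Here we used $K\geq\tau^{-3}$ and $\ln K\leq3K^{1/3}$. If $0<p_k'\leq\tau$, then $c_{k,k}P_k-U^{(k)}(R_k)=c_{k,k}p_k'\in(0,\tau]$, and Lemma \ref{lem:union} counts these $k$. At most $M/(\rho\tau)$ WSPs have $p_k'>\tau$.
\end{IEEEproof}

\begin{thm}[Convergence of AMBRD]
\label{thm:alt}
Let the budgets be diverse, $K\geq\Lambda^{3/2}$, and $\Lambda\leq a_2d^{-4/3}$ for a suitable constant $a_2$. With probability at least $1-e^{-\sqrt K}$, AMBRD converges to the unique NE from every initial profile, and after $n\geq2$ cycles its distance to the NE is at most $C\sqrt K\,e^{-n/(C\Lambda)}$.
\end{thm}
\begin{IEEEproof}
Work on the event of Lemma \ref{lem:cycle}, and write its bound as $L/\rho$, with $L=C\sqrt\Lambda\geq1$. Choose $a_2$ so that $dL^{3/2}\leq1/100$. Fix an NE $\p^*$.

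Consider the third or a later cycle, from $\p$ to $\p'$. Let $\rr=\p'-\p$ be the vector of its moves, and let $\e'$, $\Phi'$, $V'$ refer to $\p'$. Each of $\p$, $\p'$ and $\p^*$ ends a cycle that starts in $\mathcal{M}$. So $\rr$ and $\e'$ have at most $2L/\rho$ nonzero entries, and
\[
\sqrt\rho\,\|\rr\|_1\leq\sqrt{2L}\,\|\rr\|,\qquad \sqrt\rho\,\|\e'\|_1\leq3\sqrt{LV'} .
\]
Just after WSP $k$ moves, its slack $\tilde w_k$ satisfies $\tilde w_k\geq0$ and $p_k'\tilde w_k=0$. Thus $e_k'\tilde w_k\leq0$. The remaining moves change this slack by at most $\rho\|\rr\|_1$. Now (\ref{eq:conv}) at $\p'$ gives
\[
V'\leq\rho\big(\|\rr\|_1+d\|\Phi'\|\big)\|\e'\|_1\leq3\sqrt2\,L\|\rr\|\sqrt{V'}+3\sqrt2\,d\sqrt L\,V' ,
\]
and therefore $\sqrt{V'}\leq5L\|\rr\|$. At every moment of the cycle,
\[
\sqrt\rho\,\|\Phi\|\leq\sqrt\rho\,\|\Phi'\|+\sqrt\rho\,\|\rr\|_1\leq6\sqrt2\,L\|\rr\| .
\]
Adding (\ref{eq:step}) over the $K$ moves, we obtain
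\[
V'\leq V(\p)-\Big(\frac38-12dL^{3/2}\Big)\|\rr\|^2\leq V(\p)-\frac{V'}{100L^2}.
\]
With (\ref{eq:V}), this proves the bound. The NE is unique because every trajectory tends to $\p^*$.
\end{IEEEproof}

\section{\textsc{Extremal Examples}}
\label{sect:ex}

In this section we construct placements showing that the exponents $2$, $4$ and $4/3$ cannot be increased.

\subsection{Crossing Links}

\begin{thm}[Loss of uniqueness]
\label{thm:cross}
For all sufficiently small $d$ and all even $K$, there is a placement with the following properties.
\begin{enumerate}
\item If all $P_k=1$ and $\Lambda d^2\geq10$, the COG has at least two NEs.
\item If the budgets are independent and uniform on $(0,1]$ and $\Lambda d^4\geq400$, it has at least two NEs with probability at least $1-2e^{-\sqrt K/8}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Take two points $x,y$ at distance $d$. For small $d$ we have $g=\ell(x-y)\leq1-d^2/5$. Let a group $\mathcal{A}$ of $K/2$ links transmit from $x$ to $y$, and let the others transmit from $y$ to $x$.

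Let $\mu>0$ solve $\mu=\rho\sum_{k\in\mathcal{A}}[P_k-\mu]_+$. Set $p_k=[P_k-\mu]_+$ on $\mathcal{A}$, and $p_k=0$ elsewhere. The field is $g\mu$ at the receivers of $\mathcal{A}$, and $\mu$ at the other receivers. By (\ref{eq:NE}), this profile is an NE whenever $\mu\geq g$. Exchanging the groups gives a second NE under the corresponding condition.

In case 1), $\mu=1-2/(2+\Lambda)\geq g$. In case 2), put $\tau=2/\sqrt\Lambda\leq d^2/10$. By a Chernoff bound, at least $K\tau/4$ members of $\mathcal{A}$ have $P_k\geq1-\tau$, except with probability $e^{-K\tau/16}\leq e^{-\sqrt K/8}$. Then $\mu\leq1-2\tau$ would imply $\mu\geq\rho K\tau^2/4=1$, which is absurd. Hence $\mu>1-2\tau\geq g$.
\end{IEEEproof}

In the range $10d^{-2}\leq\Lambda\leq a_1d^{-4}$, this placement has several NEs for some budgets. So the matrix $(\partial w_k/\partial p_j)$ is not a P-matrix, and no condition on gains and bandwidths alone can certify uniqueness. Theorems \ref{thm:unique} and \ref{thm:random} nevertheless apply for diverse budgets.

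\subsection{Links on a Circle}

\begin{thm}[Instability of AMBRD]
\label{thm:circle}
Let the budgets be independent and uniform on $(0,1]$. There is a constant $C_2$ such that, for any fixed $d$ and $\Lambda$ with
\[
C_2d^{-4/3}\leq\Lambda\leq a_1d^{-4},
\]
there are placements for which, with probability tending to one as $K\to\infty$, the NE is unique and RMBRD converges to it, but it is unstable under AMBRD.
\end{thm}
\begin{IEEEproof}
Identify the plane with $\mathbb{C}$, with the origin at the center of $\mathcal{S}$. Let $s=\Lambda^{-1/4}$. Then $d\leq s$, and $s$ is as small as we wish when $C_2$ is large. Define $\psi\in(0,\pi/3]$ by $d=2s\sin(\psi/2)$, and put
\[
T_k=se^{2\pi ik/K},\qquad R_k=e^{i\psi}T_k .
\]
Then $c_{j,k}=\kappa(2\pi(k-j)/K+\psi)$, where $\kappa(\omega)=\ell(se^{i\omega}-s)$ is even and equals $1-\frac{s^2}{2}(1-\cos\omega)+o(s^2)$. Let $\kappa_0$ and $\kappa_1$ be its Fourier coefficients of orders zero and one, and let $g=\kappa(\psi)$ be the direct gain. For small $s$ we have $g,\kappa_0\in[\frac12,1]$ and $s^2/5\leq\kappa_1\leq s^2$.

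Draw the budgets from one infinite sequence. Almost surely, (\ref{eq:star}) holds for all large $K$, by Theorem \ref{thm:unique} and the Borel--Cantelli lemma. It remains to prove instability. All limits below are almost sure, as $K\to\infty$.

\emph{Step 1: the NE.} Define $\mu\in(0,1)$ by $g\mu=\frac12\Lambda\kappa_0(1-\mu)^2$, and consider the profile $p_k=[P_k-\mu]_+$. By the law of large numbers, its field tends to $g\mu$ uniformly on the circle, and $\rho\|\p\|_1\to g\mu/\kappa_0<M$. Thus $\p\in\mathcal{M}$ for large $K$, and $w_k=g[\mu-P_k]_++o(1)$ uniformly in $k$. Hence $\max_k|r_k|\to0$ and $\rho D\to0$. By Lemma \ref{lem:err},
\[
\sup_x|U_{\p}(x)-U_{\p^*}(x)|\leq\rho\|\Phi\|\leq\sqrt{32\rho D}\to0 .
\]
So at the NE, WSP $k$ is active exactly when $P_k$ exceeds a threshold $\mu+o(1)$. The measures
\[
\nu_K=\frac{\rho}{(1+\rho)g}\sum_{k\ \mathrm{active}}\delta_{k/K}
\]
therefore converge weakly to $h\,\mathrm{d}x$ on $[0,1]$, where $h=\Lambda(1-\mu)/g$. For $\Lambda\geq16$, the equation for $\mu$ gives $\mu\geq\frac12$, and then $1/h\leq2s^2$.

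\emph{Step 2: linearization.} Almost surely no WSP has $p_k^*=w_k^*=0$, since this would confine $(P_k)_k$ to a finite union of proper subspaces. So a cycle is an affine map on the profiles near $\p^*$ with the same active set. It sends $\e$ to the solution $\e'$ of
\[
(1+\rho)g\,e_k'+\rho\sum_{j<k}c_{j,k}e_j'+\rho\sum_{j>k}c_{j,k}e_j=0,\qquad k\mbox{ active}.
\]
Define a kernel on $[0,1]^2$, vanishing on the diagonal, by
\[
A_z(x,y)=\kappa(2\pi(x-y)+\psi)\,\big(\mathbf{1}_{y<x}+z\,\mathbf{1}_{y>x}\big).
\]
Setting $\e=z\e'$, we see that $1/z$ is an eigenvalue of the cycle map if $z\neq0$ is a zero of the finite determinant
\[
Q_K(z)=\sum_{n\geq0}\frac1{n!}\int\det\big[A_z(x_a,x_b)\big]_{a,b\leq n}\,\mathrm{d}\nu_K^{\otimes n}.
\]
The integrands are continuous off a Lebesgue null set. By Hadamard's inequality they are bounded by $n^{n/2}$ for $|z|\leq1$. So $Q_K$ converges, locally uniformly in the unit disc, to the function $Q$ obtained on replacing $\nu_K$ by $h\,\mathrm{d}x$. This is the Hilbert--Carleman determinant, which vanishes exactly when the integral operator $hA_z$ has the eigenvalue $-1$ \cite[Chapter 9]{simon}. Also $Q(0)=1$. By Hurwitz's theorem, it now suffices to find a zero of $Q$ with $0<|z|<1$.

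\emph{Step 3: an unstable mode.} For $z=e^{-\zeta}$, the function $e^{(2\pi i+\zeta)x}$ is an eigenfunction of $A_z$, with eigenvalue
\[
J(\zeta)=\int_0^1\kappa(2\pi u+\psi)\,e^{-(2\pi i+\zeta)u}\,\mathrm{d}u .
\]
Split $\kappa$ into $1$ and $\kappa-1=O(s^2)$. For $|\zeta|\leq1$ this gives
\[
J(\zeta)=\frac{\zeta}{2\pi i}+\kappa_1e^{i\psi}+O\big(|\zeta|^2+s^2|\zeta|\big).
\]
Put $\zeta_0=-2\pi i(1/h+\kappa_1e^{i\psi})$, which is $O(s^2)$. On the disc $|\zeta-\zeta_0|\leq s^2$, the function $2\pi i(1/h+J(\zeta))$ differs from $\zeta-\zeta_0$ by at most $Cs^4$. By Rouch\'e's theorem, $hJ(\zeta)=-1$ has a root within $2Cs^4$ of $\zeta_0$. Since $\sin\psi\geq d/(2s)$, this root satisfies
\[
\mathrm{Re}\,\zeta\geq2\pi\kappa_1\sin\psi-2Cs^4\geq sd/2-2Cs^4 .
\]
The right side is positive when $d\Lambda^{3/4}>4C$, which holds for large $C_2$. Then $0<|z|<1$, as required.
\end{IEEEproof}

For diverse budgets, the largest load that each schedule withstands for all placements therefore has the following order.

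\begin{center}
\begin{tabular}{l|c|c|c}
Schedule & SMBRD & AMBRD ($K\geq\Lambda^{3/2}$) & RMBRD \\ \hline
Load for convergence to a unique NE & $O(1)$ & $\Theta(d^{-4/3})$ & $\Theta(d^{-4})$
\end{tabular}
\end{center}

\section{Conclusion}
\label{sect:concl}

We studied the COG with any number of WSPs under a smooth positive definite path loss, well beyond the regime of linear best responses. For diverse budgets and $\beta\leq\alpha\leq1/2$, a shared fraction $\alpha$ of order $d^4$ suffices, with high probability, for a unique NE that uncoordinated WSPs learn quickly. Round-robin updates need a fraction of order $d^{4/3}$ when $K$ is large. In networks of short links that fill a region at high load, the offloaded rate is governed by the capacity of the region, and its value to the WSPs is dissipated.

The results do not cover arbitrary gain matrices or fading on the cross links. The constants depend on the size of the region and have not been optimized. Topics for future work include removing that dependence, removing the condition $K\geq\Lambda^{3/2}$ from Theorem \ref{thm:alt}, and designing access prices that recover the dissipated value.

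\end{document}
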